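# Generalization Bounds for Pairwise Learning under Adversarial Pairing

Claude

*Autonomous unpublished manuscript*

## Abstract

The risk of a pairwise learner is usually measured on two independent test examples. We ask what can be guaranteed when an adversary, having seen the trained model, decides which test examples are compared. The adversary may multiply the weight of any pair by up to $K$, but may not increase the weight of any single example. For realizable smooth convex losses, existing optimistic bounds give $O(K/n)$, where $n$ is the sample size. We show that the minimax rate is $\min\{1,1/n+K/n^2\}$, with no logarithms and no dependence on the dimension. Adversarial pairing therefore costs only a constant factor up to $K=n$. The rate is attained by a convex program with one slack variable per example and one per pair. Its test loss is bounded pointwise by a per-example term of mean $O(1/n)$ plus a per-pair term of mean $O(1/n^2)$. In contrast, regularized risk minimization can incur $\Omega(\sqrt K/n)$ along its entire regularization path. We give applications to ranking and metric learning.

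## 1 Introduction

Many models are used to compare two objects. A ranking function decides which of two items comes first, and a learned metric decides whether two images show the same person. Such *pairwise learning* problems are analyzed through the risk $R(\mathbf w)=\mathbb E[\ell(\mathbf w;Z,Z')]$, where $Z$ and $Z'$ are independent.

Lei, Ledent and Kloft [14] used algorithmic stability to bound this risk independently of the dimension. For smooth losses in the realizable case, they proved the *optimistic* rate $O(1/n)$ for regularized risk minimization (RRM). This rate is optimal, and a pointwise learner already attains it from $\lfloor n/2\rfloor$ disjoint pairs [22].

The pairs that matter at test time are often far from independent. They are neighbours in a ranked list, members of one small class, or look-alikes. A test set of size $n$ contains about $n^2/2$ pairs, so a risk of order $1/n$ allows every test item to be confused with some other item. This leads to our question.

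> *Does the optimistic rate survive when an adversary chooses who is compared with whom?*

We let the adversary choose any joint law of $(Z,Z')$ with the correct marginals and density at most $K$ with respect to the product law. Up to a constant, this amounts to choosing the worst matching among $K+1$ fresh examples. A change of measure turns the known bounds into $O(K/n)$, which is vacuous at $K=n$.

Our main result is that **the rate $O(1/n)$ survives for all $K\le n$**. More precisely, with $n$ examples and $m$ training pairs, the minimax rate in the realizable case is

$$\min\Big\{1,\ \frac1n+\frac Km\Big\}.$$

Pairs beyond the first $n$ do not improve the rate for the ordinary risk, but they give proportionally more robustness to the pairing. Without realizability, we obtain an oracle inequality with remainder $O(1/n)$ and an absolute leading constant.

Behind these bounds is a structural result. We give a convex program whose output satisfies, in the realizable case,

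$$\ell(\hat{\mathbf w};z,z')\le h_1(z)+h_1(z')+h_2(z,z'),\qquad \mathbb E h_1=O(1/n),\quad \mathbb E h_2=O(1/n^2).$$

Thus all but $O(1/n^2)$ of the risk can be charged to individual examples. For losses on $k$-tuples, the term involving $j$ examples has mean $O(n^{-j})$.

The standard algorithms do not achieve these rates. On a single least squares problem, RRM incurs $\Omega(\sqrt K/n)$ for every regularization parameter at once. Stochastic gradient descent (SGD) with $O(n)$ steps can incur $\Omega(K/n)$.

As an application, in margin-separable ranking, a fresh list of $n$ items is perfectly ranked after deleting a set of items whose expected size does not grow with $n$.

**Structure.** Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 states the results, Section 5 applies them, and Section 6 concludes. All proofs are in the appendices.

## 2 Related Work

We group earlier work by technique. We are not aware of a previous analysis of the risk considered here.

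Uniform convergence treats the empirical risk as a $U$-process. There, the degenerate part of the Hoeffding decomposition is typically of order $1/n$ [5]. Our decomposition is a pointwise bound by nonnegative terms, and its pair part has order $1/n^2$. For a fixed nonnegative kernel, related truncations underlie the moment bounds in [10, 11]. Our kernel depends on the sample, and uniform convergence can fail under our assumptions [9, 19].

Algorithmic stability [2] was applied to ranking in [1]. Optimistic $O(1/n)$ bounds are known for pairwise RRM [14], pairwise SGD [15] and triplet RRM [3]. The logarithm in the high-probability bound for uniform stability was recently removed [17]. These results concern a test distribution fixed in advance. Our proof follows the tradition of bounding leave-one-out errors by dual variables [24], and uses squared slack variables as in [6]. Per-example slacks also appear in threshold-based ordinal regression [20].

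A third line of work studies the choice of *training* pairs [4, 7, 16], and finds that $O(n)$ well-spread pairs preserve the usual rates. Optimal transport has been used in practice to weight hard training pairs [23].

Finally, distributionally robust learning considers reweightings of the test distribution, with rates that worsen as larger reweightings are allowed [8]. Our adversary must also respect the marginals. It therefore solves a capacity-constrained transport problem, whose duality is due to Levin (see [12]).

## 3 Background

### 3.1 Pairwise learning

Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from a distribution $\rho$ on $\mathcal Z$, and let $\mathcal W$ be a closed convex subset of a separable Hilbert space. The loss $\ell(\mathbf w;z,z')\ge0$ is measurable, integrable and symmetric in $z,z'$. The empirical risk $R_S$ is its average over pairs of distinct indices. RRM outputs

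$$\mathbf w_{S,\sigma}=\arg\min_{\mathbf w\in\mathcal W}\ R_S(\mathbf w)+\sigma\|\mathbf w\|^2.$$

**Assumption 1.** For all examples, $\ell$ is convex in $\mathbf w$ and $\sqrt\ell$ is $L$-Lipschitz in $\mathbf w$.

A nonnegative loss that is $\alpha$-smooth on the whole space satisfies $\|\nabla\ell\|^2\le2\alpha\ell$ [22]. If it is also convex, Assumption 1 holds with $L^2=\alpha/2$. The assumption also covers the square of any nonnegative convex $L$-Lipschitz loss. We do not require $\sqrt\ell$ to be convex.

We call a problem *$B$-realizable* if $R(\mathbf w^*)=0$ for some $\mathbf w^*\in\mathcal W$ with $\|\mathbf w^*\|\le B$. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

### 3.2 Adversarial pairing

**Definition 1** (Pairing risk). Let $K\ge1$ and let $Z,Z'\sim\rho$ be independent. Let $\Pi_K$ be the set of measurable $\phi:\mathcal Z^2\to[0,K]$ with $\mathbb E[\phi\mid Z]\le1$ and $\mathbb E[\phi\mid Z']\le1$. Define

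$$\mathcal R_K(\mathbf w)=\sup_{\phi\in\Pi_K}\mathbb E\big[\phi(Z,Z')\,\ell(\mathbf w;Z,Z')\big].$$

We have $\mathcal R_1=R$ and $R\le\mathcal R_K\le KR$. The set $\Pi_K$ contains every coupling of $\rho$ with itself that has density at most $K$. An example is the law of a same-class pair when there are $K$ balanced classes. In $\mathbb E[\mathcal R_K(\hat{\mathbf w})]$, the adversary moves after seeing $\hat{\mathbf w}$.

For $N$ fresh examples, let $\nu_N(\mathbf w)$ be the largest total loss of a set of disjoint pairs among them. The next proposition, proved in Appendix A, gives two other descriptions of $\mathcal R_K$.

**Proposition 1.** *For every $\mathbf w$,*

$$\mathcal R_K(\mathbf w)=\inf\big\{2\,\mathbb E a+K\,\mathbb E b:\ a,b\ge0,\ \ \ell(\mathbf w;z,z')\le a(z)+a(z')+b(z,z')\big\}.\tag{3.1}$$

*Moreover, for every $N\ge2$,*

$$\tfrac2N\,\mathbb E\nu_N(\mathbf w)\le\mathcal R_{N-1}(\mathbf w)\le\tfrac{10}N\,\mathbb E\nu_N(\mathbf w).\tag{3.2}$$

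## 4 Main Results

### 4.1 Generalization by stability of shared slacks

This subsection treats symmetric losses $\ell(\mathbf w;z_I)$ of $k$ examples $z_I=(z_i)_{i\in I}$, since the proofs are the same for every $k$.

Let $V$ be a finite index set and $G$ a family of $k$-subsets of $V$. Introduce a slack $s_J\ge0$ for every nonempty $J\subseteq V$ with $|J|\le k$. *Shared-slack minimization* is the program

$$\min_{\mathbf w\in\mathcal W,\ s\ge0}\ \lambda\|\mathbf w\|^2+\sum_Js_J^2\qquad\text{subject to}\qquad\sqrt{\ell(\mathbf w;z_I)}\le\sum_{\emptyset\ne J\subseteq I}s_J\quad\text{for all }I\in G.\tag{4.1}$$

Throughout, $\lambda=5\cdot2^kL^2$. For pairs, the constraints read $\sqrt{\ell(\mathbf w;z_i,z_j)}\le s_i+s_j+s_{ij}$.

The map $a\mapsto(\sum_J\sqrt{a_J})^2$ is concave, so (4.1) is a coercive convex program in $\mathbf w$ and $a_J=s_J^2$. It therefore has a solution, which is unique by Lemma B.1.

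Our first result, proved in Appendix B, is deterministic. It bounds the loss on an unseen tuple by the slacks that its subsets would receive if they were inserted into the training set.

**Theorem 2.** *Let Assumption 1 hold. Let $U$ be a set of $k$ indices disjoint from $V$, and let $G$ be a family of $k$-subsets of $V\cup U$ with $U\in G$. For $T\subseteq U$, let $(\mathbf w^T,s^T)$ solve (4.1) on $V\cup T$, using the members of $G$ contained in $V\cup T$. Then*

$$\ell(\mathbf w^\emptyset;z_U)\le C_k\sum_{\emptyset\ne T\subseteq U}(s^T_T)^2,\tag{4.2}$$

*where $C_k$ depends only on $k$.*

**Remark 1.** The on-average stability of [14] perturbs both members of a pair and averages the result. In (4.2), the term indexed by $T$ does not depend on the examples in $U\setminus T$. The pairing therefore cannot inflate the single-example terms.

Now take $V=[n]$, and put each $k$-subset into $G$ independently with probability $q\in(0,1]$. Let $\hat{\mathbf w}_q$ be the resulting model. Let $P_N$ be the optimal value of the same random program on $N$ i.i.d. examples. The next theorem is proved in Appendix C.

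**Theorem 3.** *Let Assumption 1 hold. There are symmetric functions $h_j:\mathcal Z^j\to\mathbb R_+$, determined by $S$ and $G$, such that for all $z'_1,\dots,z'_k$,*

$$\ell(\hat{\mathbf w}_q;z'_1,\dots,z'_k)\le\sum_{\emptyset\ne T\subseteq[k]}h_{|T|}(z'_T).\tag{4.3}$$

*With expectations over $S$, $G$ and fresh arguments,*

$$\mathbb E h_j\le\frac{C_k\,\mathbb EP_{n+j}}{\binom{n+j}{j}}\quad(j<k),\qquad\mathbb E h_k\le\frac{C_k\,\mathbb EP_{n+k}}{q\binom{n+k}{k}}.\tag{4.4}$$

*In particular, if the problem is $B$-realizable and $q=1$, then $\mathbb Eh_j\le j!\,C_k\lambda B^2n^{-j}$ for all $j\le k$.*

**Remark 2.** For pairs, put $\pi_{ij}=s_{ij}/\sqrt{\ell(\hat{\mathbf w}_q;z_i,z_j)}$, with $0/0=0$. By (B.1) and (B.2), $\hat{\mathbf w}_q$ minimizes $\lambda\|\mathbf w\|^2+\sum_{i<j}\pi_{ij}\ell(\mathbf w;z_i,z_j)$, and $\sum_j\pi_{ij}\le1$ for each $i$. The method is thus a form of hard-pair mining in which every example has one unit of weight to spend.

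### 4.2 Optimistic generalization bounds

From now on $k=2$. The following bound, also proved in Appendix C, does not assume realizability.

**Theorem 4.** *Let Assumption 1 hold, let $1\le K\le n+1$, and let $q=K/(n+1)$. Then*

$$\mathbb E\big[\mathcal R_K(\hat{\mathbf w}_q)\big]\le C\inf_{\mathbf w\in\mathcal W}\Big\{\mathcal R_K(\mathbf w)+\frac{L^2\|\mathbf w\|^2}{n}\Big\}.$$

In the realizable case we can determine the rate exactly. A learner has *budget $m$* if it selects, independently of $S$, a set of index pairs of expected size at most $m$, and observes the functions $\ell(\cdot;z_i,z_j)$ on those pairs. The proof of the next theorem is in Appendix D.

**Theorem 5.** *Let $n\ge2$, $1\le m\le\binom n2$ and $K\ge1$. Then*

$$\inf_{\hat{\mathbf w}}\ \sup\ \mathbb E\big[\mathcal R_K(\hat{\mathbf w})\big]\asymp L^2B^2\min\Big\{1,\frac1n+\frac Km\Big\}.$$

*The infimum is over learners of budget $m$, and the supremum is over $B$-realizable problems satisfying Assumption 1. The model $\hat{\mathbf w}_q$ with $q=m/\binom n2$ attains this rate for all $K$ simultaneously. For $m=\binom n2$, the lower bound also holds for learners that observe $S$ itself.*

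**Remark 3.** The bounds in [14, 15] give $\mathcal R_K\le KR=O(K/n)$. For $K\le n$, Theorem 5 improves this by the full factor $K$. The marginal constraints in Definition 1 are essential: without them, the rate $K/n$ cannot be improved (Remark D.1).

### 4.3 Lower bounds for RRM and SGD

SGD with $m$ steps on uniformly sampled pairs has budget $m$. By Theorem 5, its worst-case pairing risk is $\Omega(\min\{1,K/m\})$, whatever the step sizes and averaging scheme. With the choice $m\asymp n$ of [14], the factor $K$ is really lost.

RRM uses all pairs, so one might hope to reach the optimal rate by tuning $\sigma$. The next theorem, proved in Appendix E, rules this out even when $\sigma$ is chosen with knowledge of $S$ and $\rho$.

**Theorem 6.** *Let $n\ge2$ and $1\le K\le n$. There is a finite-dimensional $\sqrt2$-realizable problem, with a quadratic loss satisfying Assumption 1 for $L=1$, such that with probability at least $1/2$,*

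$$\inf_{\sigma>0}\mathcal R_K(\mathbf w_{S,\sigma})\ge c\,\frac{\sqrt K}{n}.$$

**Remark 4.** At $K=n$, this separates $\Omega(n^{-1/2})$ for RRM from $O(n^{-1})$ for (4.1). Fitting rare pairs requires $\sigma\ll1/n$, and then RRM can overfit individual examples. The proof shows that such small $\sigma$ can make even the ordinary risk much larger than $1/n$. Hence a restriction like $\sigma n\ge8\alpha$ in [14, Theorem 6] is needed for the $O(1/n)$ rate.

## 5 Applications

Let $z=(x,y)$ with $\|x\|\le X$. For $N$ fresh examples, let $\mathrm{Del}_N(\mathbf w)$ be the least number that must be deleted so that $\mathbf w$ errs on no remaining pair. Both corollaries below are proved in Appendix F.

### 5.1 Ranking

A pair with $y\ne y'$ is an error if $\mathrm{sgn}(y-y')\langle\mathbf w,x-x'\rangle\le0$. Then $\mathrm{Del}_N$ is the Ulam distance between the predicted and true orders, extended to allow ties. We use the loss

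$$\ell(\mathbf w;z,z')=\big(1-\mathrm{sgn}(y-y')\langle\mathbf w,x-x'\rangle\big)_+^2\,\mathbb I[y\ne y'].$$

**Corollary 7.** *For $2\le N\le n$ and $q=(N-1)/(n+1)$,*

$$\mathbb E\,\mathrm{Del}_N(\hat{\mathbf w}_q)\le C\inf_{\mathbf w}\Big\{\mathbb E\nu_N(\mathbf w)+X^2\|\mathbf w\|^2\frac Nn\Big\}.$$

*If the problem is $B$-realizable, then $\mathbb E\,\mathrm{Del}_n(\hat{\mathbf w}_1)\le CX^2B^2$.*

**Remark 5.** An $O(1/n)$ bound on $R$ allows order $n$ disjoint misranked pairs, and so gives only $\mathrm{Del}_n=O(n)$.

### 5.2 Metric learning

Let $\mathcal W$ be the positive semidefinite cone with the Frobenius norm, and let $f_{\mathbf w}(x,x')=(x-x')^\top\mathbf w(x-x')$. Put $\tau=1$ if $y=y'$ and $\tau=-1$ otherwise. A pair is an error if $\tau(1-f_{\mathbf w})\le0$. We use $\ell=(1-2\tau(1-f_{\mathbf w}))_+^2$. The number of classes is arbitrary.

**Corollary 8.** *If the problem is $B$-realizable, then $\mathbb E\,\mathrm{Del}_n(\hat{\mathbf w}_1)\le CX^4B^2$.*

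**Remark 6.** After these deletions, thresholding the learned metric recovers the class partition of the test set exactly. All errors pass through a few examples, which is reminiscent of the hubs observed in nearest-neighbour search [18].

## 6 Conclusion

The optimistic rate of pairwise learning withstands adversarial pairing up to $K\asymp n$. This threshold is sharp, reaching it takes order $n^2$ training pairs, and RRM does not reach it.

Our upper bounds hold in expectation, and the leading constant in Theorem 4 is large. We leave open the optimal high-probability bound, and the optimal excess pairing risk with leading constant one in the non-realizable case.

# Supplementary Material

## A Proof of Proposition 1

We fix $\mathbf w$ and omit it from the notation.

*Proof of (3.1).* This is a version of Levin's duality. Consider

$$\mathcal L(\phi;a_1,a_2)=\mathbb Ea_1+\mathbb Ea_2+\mathbb E\big[\phi\cdot(\ell-a_1(Z)-a_2(Z'))\big].$$

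Here $\phi$ ranges over the weak*-compact convex set $\{0\le\phi\le K\}\subset L^\infty(\rho^2)$, and $a_1,a_2$ range over $L^1_+(\rho)$. By Sion's theorem [21], supremum and infimum commute for a separately continuous concave-convex function on two convex sets, one of which is compact.

The infimum over $(a_1,a_2)$ is $\mathbb E[\phi\ell]$ if $\phi\in\Pi_K$, and $-\infty$ otherwise. Hence

$$\mathcal R_K=\inf_{a_1,a_2\ge0}\ \mathbb Ea_1+\mathbb Ea_2+K\,\mathbb E\big(\ell-a_1(Z)-a_2(Z')\big)_+.$$

This objective is convex and unchanged by swapping $a_1$ and $a_2$, so we may take $a_1=a_2$. $\square$

*Proof of (3.2).* For $a,b$ as in (3.1), we have $\nu_N\le\sum_ia(Z_i)+\sum_{i<j}b(Z_i,Z_j)$. Taking expectations gives the first inequality.

For the second we use greedy prices, as in [13]. The greedy matching scans pairs by decreasing loss, breaking ties lexicographically by index. It accepts a pair when both ends are free. Draw a sample $S_0$ of size $N-2$, and define:

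- $a(z)$, the loss of the pair covering $z$ in the greedy matching of $(S_0,z)$, or $0$ if there is none;
- $b(z,z')=\ell(z,z')$ if the greedy matching of $(S_0,z,z')$ pairs $z$ with $z'$, and $0$ otherwise.

On $(S_0,z,z')$, consider the first accepted pair that meets $\{z,z'\}$. Its loss is at least $\ell(z,z')$. If it is $\{z,z'\}$, then $b(z,z')=\ell(z,z')$. If it joins $z$ to $S_0$, the run on $(S_0,z)$ also accepts it, so $a(z)\ge\ell(z,z')$. The same holds for $z'$. Thus $(a,b)$ is feasible in (3.1).

By exchangeability, with expectations now including $S_0$, we have $\mathbb Ea\le2\,\mathbb E\nu_{N-1}/(N-1)$ and $\mathbb Eb\le\mathbb E\nu_N/\binom N2$. Therefore

$$\mathcal R_{N-1}\le\Big(\frac4{N-1}+\frac2N\Big)\mathbb E\nu_N\le\frac{10}N\,\mathbb E\nu_N.\qquad\square$$

## B Proof of Theorem 2

Let $Q$ denote the objective of (4.1). The program need not be convex in $(\mathbf w,s)$, but it has the following growth property. Sums over $J$ exclude the empty set.

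**Lemma B.1.** *Let $(\mathbf w,s)$ solve (4.1), let $(\mathbf w',s')$ be feasible, and put $\delta=L\|\mathbf w'-\mathbf w\|$. Then*

$$Q(\mathbf w',s')-Q(\mathbf w,s)\ge\lambda\|\mathbf w'-\mathbf w\|^2+\sum_J\big(|s'_J-s_J|-\delta\big)_+^2.$$

*Proof.* For $I\in G$, write $d_I=\sqrt{\ell(\mathbf w;z_I)}$, $d'_I=\sqrt{\ell(\mathbf w';z_I)}$ and $c_I=\sum_{J\subsetneq I}s_J$. Optimality gives $s_I=(d_I-c_I)_+$ for $I\in G$, and $s_I=0$ for the other $k$-sets. So the remaining variables minimize

$$\lambda\|\mathbf w\|^2+\sum_{|J|<k}s_J^2+\sum_{I\in G}(d_I-c_I)_+^2.$$

Let $G_+=\{I\in G:s_I>0\}$. The derivative in $s_J$ is $2(s_J-\sum_{I\in G_+,I\supseteq J}s_I)$. It vanishes if $s_J>0$. If $s_J=0$, it is nonnegative by optimality and nonpositive by inspection. Hence, for every $J$, trivially including $|J|=k$,

$$s_J=\sum_{I\in G_+,\ I\supseteq J}s_I.\tag{B.1}$$

For $I\in G_+$ we have $d_I=\sum_{J\subseteq I}s_J$, and all these slacks are positive. It follows that $\sum_Js_J^2=\sum_{I\in G_+}s_Id_I$.

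Next, replace $\mathbf w$ by $\mathbf w+t(\mathbf w'-\mathbf w)$ and let $t\downarrow0$. The term of each $I\in G\setminus G_+$ is at most $t^2\delta^2$. By convexity of $\ell$, the term of each $I\in G_+$ is at most

$$\Big(\sqrt{d_I^2+t(d_I'^2-d_I^2)}-c_I\Big)_+^2=s_I^2+t\,\frac{s_I}{d_I}(d_I'^2-d_I^2)+o(t).$$

Optimality therefore implies

$$2\lambda\langle\mathbf w,\mathbf w'-\mathbf w\rangle+\sum_{I\in G_+}\frac{s_I}{d_I}(d_I'^2-d_I^2)\ge0.\tag{B.2}$$

Together with the identity for $\sum_Js_J^2$, this gives

$$Q(\mathbf w',s')-Q(\mathbf w,s)\ge\lambda\|\mathbf w'-\mathbf w\|^2+\sum_Js_J'^2-\sum_{I\in G_+}s_I\frac{d_I'^2}{d_I}.\tag{B.3}$$

Put $y_J=(|s'_J-s_J|-\delta)_+$, and let $r_I=d'_I/d_I$ for $I\in G_+$. If $J\subseteq I$, then $|r_Is_J-s_J|\le\delta s_J/d_I\le\delta$, so $y_J\le|s'_J-r_Is_J|$. Since $\sum_{J\subseteq I}s'_J\ge d'_I$,

$$\sum_{J\subseteq I}\frac{y_J^2}{s_J}\le\sum_{J\subseteq I}\frac{s_J'^2}{s_J}-2r_I\sum_{J\subseteq I}s'_J+r_I^2d_I\le\sum_{J\subseteq I}\frac{s_J'^2}{s_J}-\frac{d_I'^2}{d_I}.$$

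Multiply by $s_I$, sum over $I\in G_+$, and use (B.1):

$$\sum_{J:s_J>0}y_J^2\le\sum_{J:s_J>0}s_J'^2-\sum_{I\in G_+}s_I\frac{d_I'^2}{d_I}.$$

If $s_J=0$, then $y_J\le s'_J$. Substituting these bounds into (B.3) proves the lemma. $\square$

*Proof of Theorem 2.* Put $p=2^k$, so that $\lambda=5pL^2$. Write $(\mathbf w,s)=(\mathbf w^\emptyset,s^\emptyset)$ and extend all slack vectors by zero. Let $Q_T$ be the optimal value on $V\cup T$. For nonempty $T\subseteq U$, define

$$\tau_T=\max_{I\in G:\ I\cap U=T}\Big(\sqrt{\ell(\mathbf w;z_I)}-\sum_{J\subseteq I}s_J\Big)_+,$$

where an empty maximum is $0$. Note that $\tau_U^2=\ell(\mathbf w;z_U)$.

Fix a nonempty $T$ and abbreviate

$$\tau=\tau_T,\qquad x=s^T_T,\qquad\delta=L\|\mathbf w^T-\mathbf w\|,$$

$$\epsilon^2=\sum_{\emptyset\ne T'\subsetneq T}\tau_{T'}^2,\qquad Y=\sum_J\big(|s^T_J-s_J|-\delta\big)_+^2.$$

We apply Lemma B.1 twice. First, the restriction of $(\mathbf w^T,s^T)$ to $V$ is feasible on $V$. Each $J\not\subseteq V$ adds $(s_J^T)^2$ to $Q_T$, which is at least its contribution to $Y$. Hence

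$$Q_T-Q_\emptyset\ge5p\delta^2+Y.$$

Second, start from $(\mathbf w,s)$ and give each nonempty $T'\subseteq T$ the slack $\tau_{T'}$. The result is feasible on $V\cup T$. Keeping only the term $J=T$ of the sum in the lemma, we get

$$Q_\emptyset+\epsilon^2+\tau^2-Q_T\ge5p\delta^2+(\tau-x-\delta)_+^2\ge5p\delta^2+\tau^2-2\tau(x+\delta).$$

Adding the two inequalities gives

$$10p\delta^2+Y\le\epsilon^2+2\tau(x+\delta).\tag{B.4}$$

Suppose $\tau>0$, and let $I$ attain the maximum defining it. Since $(\mathbf w^T,s^T)$ satisfies the constraint of $I$, and $I$ has $p-1$ nonempty subsets,

$$\tau\le\delta+\sum_{J\subseteq I}|s^T_J-s_J|\le p\delta+\sqrt{pY}.$$

Now square, apply (B.4), and use $4p\tau u\le\tau^2/4+16p^2u^2$ for $u=x$ and $u=\delta$:

$$\tau^2\le2p^2\delta^2+2pY\le-18p^2\delta^2+2p\epsilon^2+4p\tau(x+\delta)\le\frac{\tau^2}2+2p\epsilon^2+16p^2x^2.$$

Thus, including the trivial case $\tau=0$,

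$$\tau_T^2\le32p^2(s^T_T)^2+4p\sum_{\emptyset\ne T'\subsetneq T}\tau_{T'}^2.$$

Induction on $|T|$ gives (4.2). For pairs, one may take $C_2=2^{13}$. $\square$

## C Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Attach $z'_1,\dots,z'_k$ to the indices $U=\{n+1,\dots,n+k\}$. Extend $G$ to $[n+k]$ using independent coins of bias $q$. For $T\subseteq U$ of size $j<k$, define

$$h_j(z_T)=C_k\,\mathbb E_{\rm coins}\big[(s^T_T)^2\big],$$

where only the new coins are averaged. Define $h_k$ in the same way, conditionally on $U\in G$.

By uniqueness, the solution of (4.1) is equivariant under relabelling of indices. So $h_j$ is symmetric, and is the same function for all $T$ of size $j$. For $T\ne U$, the slack $s^T_T$ does not depend on the coin of $U$. Averaging (4.2) conditionally on $U\in G$ therefore gives (4.3).

Now draw the new examples independently from $\rho$. The program on $[n]\cup T$ is exchangeable, so its $\binom{n+j}j$ slacks of order $j$ have the same law. Their squares sum to at most the optimal value. Hence

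$$\mathbb E(s^T_T)^2\le\mathbb EP_{n+j}\Big/\binom{n+j}j.$$

For $j=k$, the conditioning costs a factor of at most $1/q$. This proves (4.4).

In the realizable case, $(\mathbf w^*,0)$ is almost surely feasible, so $P_N\le\lambda B^2$. Finally, $\binom{n+j}j\ge n^j/j!$. $\square$

*Proof of Theorem 4.* Applying (3.1) with $a=h_1$ and $b=h_2$ gives, for any $K$ and $q$,

$$\mathbb E\,\mathcal R_K(\hat{\mathbf w}_q)\le2C_2\Big(\frac{\mathbb EP_{n+1}}{n+1}+\frac{K}{q(n+1)}\cdot\frac{\mathbb EP_{n+2}}{n+2}\Big).\tag{C.1}$$

Take $q=K/(n+1)$. Fix $\mathbf w$, and let $(a,b)$ be feasible for it in (3.1). The slacks $s_i=\sqrt{a(z_i)}$, with $s_{ij}=\sqrt{b(z_i,z_j)}$ on $G$ and zero elsewhere, are feasible in (4.1). For $N\le n+2$,

$$\mathbb EP_N\le\lambda\|\mathbf w\|^2+N\,\mathbb Ea+q\binom N2\mathbb Eb\le\lambda\|\mathbf w\|^2+\frac N2\big(2\,\mathbb Ea+K\,\mathbb Eb\big).$$

Minimizing over $(a,b)$ and substituting into (C.1) yields

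$$\mathbb E\,\mathcal R_K(\hat{\mathbf w}_q)\le2C_2\mathcal R_K(\mathbf w)+4C_2\lambda\|\mathbf w\|^2/n.\qquad\square$$

## D Proof of Theorem 5

**Upper bound.** Substituting $P_N\le\lambda B^2$ and $q=m/\binom n2$ into (C.1) gives $CL^2B^2(1/n+K/m)$. Also $\|\hat{\mathbf w}_q\|\le B$, so the loss is at most $4L^2B^2$ almost everywhere. Since $\mathbb E\phi\le1$, the same bound holds for $\mathcal R_K$.

**Lower bound.** By rescaling, assume $L=B=1$. We use two random families of problems, in the manner of Assouad's lemma.

*The term $1/n$.* Let $d=2n$ and draw $\mathbf w^*$ uniformly from $\{\pm d^{-1/2}\}^d$. An example is $z=(j,y)$, where $j$ is uniform on $[d]$ and $y=w^*_j$. Put

$$\ell(\mathbf w;z,z')=\tfrac12(w_j-y)^2+\tfrac12(w_{j'}-y')^2.$$

Then $R(\mathbf w)=\|\mathbf w-\mathbf w^*\|^2/d$. Each coordinate is absent from $S$ with probability at least $1/2$, and in that case contributes at least $1/d$ to the expected squared error. Hence $\mathbb E\mathcal R_K\ge\mathbb ER\ge1/(4n)$.

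*The term $K/m$.* Let $\kappa=2\lceil K\rceil$, $d=\lceil2m/\kappa\rceil$ and $M=\kappa d$. Give a pair $u,v\in\mathbb Z_M$ the colour $j\in[d]$ if $u+v\equiv2j-1\pmod M$. Since $M$ is even and $M\ge2d$, the colour classes are disjoint perfect matchings of $\mathbb Z_M$.

Examples have the form $z=(u,\varepsilon)\in\mathbb Z_M\times\{\pm1\}^d$. If $u,u'$ have colour $j$, put

$$\ell(\mathbf w;z,z')=\big(w_j-\varepsilon_j\varepsilon'_j/\sqrt d\big)^2.$$

Put $\ell=0$ on uncoloured pairs.

Draw $\theta$ uniformly from $\{\pm1\}^d$. Then draw a table $(\varepsilon(u))_{u\in\mathbb Z_M}$ uniformly, subject to $\varepsilon_j(u)\varepsilon_j(v)=\theta_j$ on every pair of colour $j$. Let $\rho$ be uniform on the examples $(u,\varepsilon(u))$. This problem is realized by $\mathbf w^*=\theta/\sqrt d$.

The weight $\phi=K\,\mathbb I[\text{the pair is coloured}]$ has marginals $K/\kappa\le1$. Since $\kappa\le4K$,

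$$\mathcal R_K(\mathbf w)\ge\frac KM\|\mathbf w-\mathbf w^*\|^2\ge\frac{\|\mathbf w-\mathbf w^*\|^2}{4d}.$$

Colour $j$ occurs among the selected pairs with probability at most $m/M\le1/2$. Condition on the selected pairs and on the sampled values of $u$, and suppose that colour $j$ does not occur. Then the observed losses are independent of $\theta_j$.

When all pairs are selected, $S$ itself is independent of $\theta_j$ on this event. Indeed, it reveals column $j$ of the table at no more than one end of each pair of colour $j$.

Hence $\mathbb E\|\hat{\mathbf w}-\mathbf w^*\|^2\ge1/2$. Since $d\le1+m/K$,

$$\mathbb E\mathcal R_K\ge\frac1{8d}\ge\frac1{16}\min\Big\{1,\frac Km\Big\}.$$

Both losses satisfy Assumption 1 with $L=1$. Taking the larger of the two lower bounds finishes the proof. $\square$

**Remark D.1.** In the first construction, take $d=\lceil2n/K\rceil$. Make each example informative only with probability $1/K$, and let the others carry no information and contribute zero loss. Each coordinate is still unseen with probability at least $1/2$. The weight $K\,\mathbb I[z\text{ is informative}]$ has mean one, and gives expected loss at least $1/(4d)=\Omega(\min\{1,K/n\})$. It violates only one of the two marginal constraints.

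## E Proof of Theorem 6

We combine a component that is underfitted for large $\sigma$ with one that is overfitted for small $\sigma$. As in [9, 19], the second uses many coordinates to record the sample.

**Construction.** Let $D=\lfloor\sqrt K\rfloor$. An example is $z=(x,y)$, uniform on $[4n^2]\times[D^2]$. The parameter $\mathbf w=(\theta,t,u)$ is unconstrained. It consists of two scalars and a coordinate $u_J$ for each $J\subseteq[4n^2]$ with $1\le|J|\le D$. Put

$$\omega_j=\big((j+1)D\big)^{-1/4},\qquad\beta_j=\frac{\omega_j}{\omega_{j-1}}\sqrt{\frac j{n-j+1}},\qquad u_\emptyset=\omega_0(1-t).$$

Define

$$g(x)=\sum_{J\not\ni x,\ |J|<D}\big(u_{J\cup\{x\}}-\beta_{|J|+1}u_J\big)^2,$$

where the sum includes $J=\emptyset$, and let

$$\ell(\mathbf w;z,z')=\frac Dn\,\mathbb I[y=y']\,(1-\theta)^2+\frac{g(x)+g(x')}4.$$

We have $\omega_0\le1$. Also $\beta_j\le1$ for $j\le D$, because $D\le\sqrt n\le(n+1)/2$. Each coordinate occurs at most once in $g(x)$, so $\sqrt{g(x)}$ is $\sqrt2$-Lipschitz in $(t,u)$. Hence Assumption 1 holds with $L=1$. The loss vanishes at $\mathbf w^*=(1,1,0)$.

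With probability at least $7/8$, the $x_i$ are distinct. By Markov's inequality, with probability at least $3/4$, the fraction $\hat p$ of training pairs with $y_i=y_j$ is at most $4/D^2$. We work on the intersection of these events, and set $\sigma_0=1/(216nD)$. RRM optimizes $\theta$ and $(t,u)$ separately.

**Case $\sigma\ge\sigma_0$.** Here

$$1-\theta=\frac{\sigma}{\sigma+\hat pD/n}\ge\frac1{865}.$$

The weight $\phi=D^2\,\mathbb I[y=y']$ lies in $\Pi_K$, so $\mathcal R_K\ge D/(865^2n)$.

**Case $\sigma<\sigma_0$.** Let $A=\{x_1,\dots,x_n\}$. For $x\in A$, we have $J\subseteq A$ if and only if $J\cup\{x\}\subseteq A$. So the coordinates $u_J$ with $J\not\subseteq A$ decouple from the rest and vanish at the minimizer.

The minimizer is unique, hence invariant under permutations of $A$. We may therefore write

$$u_J=\omega_jv_j\binom nj^{-1/2}\quad\text{for }J\subseteq A,\ |J|=j,\qquad v_0=1-t.$$

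If $J\subseteq A$ and $|J|=j-1$, then $\beta_ju_J=\omega_jv_{j-1}\binom nj^{-1/2}$. Each $j$-subset of $A$ can be written as $J\cup\{x\}$ in $j$ ways. So $(v_0,\dots,v_D)$ minimizes

$$\frac1{2n}\sum_{j=1}^Dj\omega_j^2(v_j-v_{j-1})^2+\sigma\Big((1-v_0)^2+\sum_{j=1}^D\omega_j^2v_j^2\Big).\tag{E.1}$$

Using $\sum_{j\le D}j^{-1/2}\le2\sqrt D$ and $\omega_j^2\ge1/(D+1)$, we have

$$\sum_{j=1}^D\omega_j^2\le2,\qquad\sum_{j=1}^D\frac1{j\omega_j^2}\le3D,\qquad\sum_{j=1}^Dj\omega_j^2\ge\frac D2.$$

The value of (E.1) at $v=0$ is $\sigma$, so its first term is at most $\sigma$ at the minimizer. By Cauchy–Schwarz,

$$\sum_{j=1}^D|v_j-v_{j-1}|\le\sqrt{6nD\sigma}\le\frac16.$$

Optimality under a common shift of all $v_j$ gives $v_0+\sum_{j\ge1}\omega_j^2v_j=1$. Thus $\max_jv_j\ge1/3$, and so $\min_jv_j\ge1/6$.

For a test value $x\notin A$, it follows that

$$g(x)=\sum_{j=1}^D\frac j{n-j+1}\,\omega_j^2v_{j-1}^2\ge\frac D{72n}.$$

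Such values have probability at least $1/2$. Hence $\mathcal R_K\ge R\ge\frac12\mathbb E_xg(x)\ge D/(288n)$.

Since $D\ge\sqrt K/2$, both cases give the stated bound. $\square$

## F Proofs on Applications

Assumption 1 holds with $L=2X$ for the ranking loss and with $L=8X^2$ for the metric learning loss.

In both cases, every erroneous pair has loss at least $1$. A maximal set of disjoint erroneous pairs therefore has at most $\nu_N$ members, and deleting their endpoints removes all errors. By (3.2), for every fixed $\mathbf w$,

$$\mathbb E\,\mathrm{Del}_N(\mathbf w)\le2\,\mathbb E\nu_N(\mathbf w)\le N\,\mathcal R_{N-1}(\mathbf w).$$

Theorem 4 with $K=N-1$, followed by the second inequality in (3.2), gives the first claim of Corollary 7. Theorem 5 with $m=\binom n2$ and $K=n-1$ gives its second claim and Corollary 8. $\square$
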